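\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\vol}{vol}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Worst-Case Limits of Online Data Selection for Experience Replay with a Finite History Stack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Experience-replay observers converge at a rate set by the excitation held in a history stack, and a discarded sample cannot be recovered. This paper bounds how much excitation an online selection rule must lose. We consider $d$ unknown parameters, with $d$ large, a stack of $N$ samples, and regressor streams of unrestricted length and dynamic range. The loss $L$ is the worst-case ratio between the excitation of the whole record and that of the stack. There are two main results. 1) For deterministic rules and $d^3\le N\le 2^{cd}$, with $c>0$ an absolute constant, the optimal $\log L$ lies between constant multiples of $d/\log N$ and $d(\log\log N)^2/\log N$. 2) For randomized rules that may consult past regressors, streams fixed in advance, and $d^5\le N\le 2^{\sqrt d}$, the optimal loss is $d^{\Theta(\log d)}$. Thus no stack of polynomial size has polynomial loss on all streams. The loss need not grow with time, however, even when the stack has only $d$ slots. The lower bounds hold for every $N$-state memory that is linear in the measured outputs, and they limit its accuracy under bounded noise. An example shows that the usual eigenvalue-increasing swap rule has unbounded loss on biased sinusoids.
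\end{abstract}

\section{Introduction}
Disturbances in many control systems are generated by an exosystem with unknown dynamics, and rejecting them requires learning those dynamics from data \cite{source,hehuang,liweiss}. Li, Vahidi-Moghaddam, Modares and Sun \cite{source} use experience replay for this purpose. As in concurrent learning \cite{cl,modares,icl}, past samples are kept in a history stack and reused in the adaptive law. The convergence rate of their observer depends on the smallest eigenvalue of the stored information matrix, and so does the decay of their sliding mode gain. They assume that this eigenvalue stays above a positive constant, and they point to data selection as the way to enlarge it. This leaves a basic question: how close can any online selection rule come to the best choice in hindsight?

The common rule exchanges a stored sample for the new one when this raises the smallest singular value \cite{svm}. Local search of this kind can stop at arbitrarily poor designs \cite{madan}. One may instead accumulate sums, as least squares does. Sums lose nothing under independent Gaussian noise, but they are not sufficient statistics under bounded noise, for which recursive outer approximations are used \cite{fogel}. The same question therefore arises for memories other than stacks.

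The closest results come from streaming geometry, where one approximates the convex hull of a stream of points. For fixed dimension $d$, small representative subsets can be maintained \cite{ahv}, with size independent of the stream length \cite{chan}. In high dimension, Woodruff and Yasuda \cite{wy} and Makarychev, Manoj and Ovsiankin \cite{mmo} obtain distortion about $\sqrt{d\log\kappa}$, where $\kappa$ is a condition number of the stream. The former also remove $\kappa$ for integer data. Related work treats online spectral sparsification \cite{book} and streaming row selection for two columns \cite{sun}. The lower bounds on distortion known to us \cite{as,wy} are polynomial in $d$. These results do not decide whether polynomial storage permits polynomial distortion on all real streams.

In this paper we show that it does not, for stacks and for all linear memories, and we give matching or nearly matching selection rules. Let $L$ be the least worst-case factor by which a stack of $N$ samples reduces the excitation of the record. The following statements hold for large $d$.
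\begin{itemize}
\item For deterministic rules and $d^3\le N\le2^{cd}$,
\[
\frac{cd}{\log N}\le\log L\le \frac{Cd\,(\log\log N)^2}{\log N}.
\]
\item For deterministic rules on streams of length $T$, with $N\ge d^2$ and $N^3\le T\le2^{\sqrt d}$, one has $L=T^{\Theta(\log d/\log N)}$.
\item For randomized rules on streams fixed in advance, with $d^5\le N\le2^{\sqrt d}$, one has $L=d^{\Theta(\log d)}$. The rule attaining this consults past regressors, but no discarded outputs.
\end{itemize}
We also give a short explicit rule with only $d$ slots whose loss is bounded for all time. The upper bounds apply to the observer of \cite{source}. The lower bounds use general regressor streams of very large dynamic range, and we do not claim them for trajectories of a neutrally stable exosystem.

Notations: $|\cdot|$ is the Euclidean norm, $\log$ is the natural logarithm, and $c,C,d_0$ denote positive absolute constants. For a finite set $Z\subset\R^d$, $\aco Z$ is the set of sums $\sum a_zz$ with $\sum|a_z|\le1$. For a set $H$ of sample indices, $\aco H$ refers to the corresponding regressors. For a compact convex set $K=-K$, its gauge is $\|\cdot\|_K$, and
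\[
h_K(u)=\max_{z\in K}\ip uz,\qquad r(K)=\min_{|u|=1}h_K(u).
\]
Two standard facts are used throughout. By Carath\'eodory's theorem, each point of $\aco Z$ lies in $\aco Z'$ for some $Z'\subset Z$ with at most $d$ elements. By comparing support functions, $K\subset K'+\frac12K$ implies $K\subset2K'$ for compact convex sets.

\section{A regressor form for modeling history stacks and linear memories}
This section reduces the replay term of the observer to a scalar regression and defines the loss of a memory.

The plant and the exosystem in \cite{source} are
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u+Dw,\qquad \dot w=Sw,
\end{equation}
where $S\in\R^{d\times d}$ is unknown and $D$ has full column rank. The filtered disturbance, defined by $\dot\varepsilon=-a\varepsilon+w$ and $\varepsilon(0)=0$, can be computed from $x$ and $u$. It satisfies $w(\tau)=(S+aI)\varepsilon(\tau)+e^{-a\tau}w(0)$. Let $y_t$ be the integral of $\varepsilon$ over the $t$-th recording window, and let $\Delta x$ be the increment of $x$. Integration over that window gives
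\[
D^+\Big[\Delta x-\int(f+gu)\Big]-ay_t=Sy_t+\int e^{-a\tau}w(0)\,d\tau .
\]
Each row of this equation has the form
\begin{equation}\label{reg}
b_t=\ip{\theta}{y_t}+\nu_t,\qquad t=1,2,\dots,
\end{equation}
with known regressor $y_t\in\R^d$, measured output $b_t$, unknown $\theta\in\R^d$ and bounded error $\nu_t$. From now on, the stream $y_1,y_2,\dots$ is arbitrary. Put
\[
K_t=\aco\{y_1,\dots,y_t\}.
\]
We call $r(K_t)$ the \emph{excitation} of the record.

A \emph{stack of size $N$} is a sequence of index sets with
\begin{equation}\label{stack}
H_0=\emptyset,\qquad H_t\subset H_{t-1}\cup\{t\},\qquad |H_t|\le N,
\end{equation}
where $H_t$ is a function of $y_1,\dots,y_t$. More generally, a \emph{linear memory with $N$ states} is a recursion
\begin{equation}\label{mem}
\xi_t=A_t\xi_{t-1}+\beta_tb_t\in\R^N,\qquad \xi_0=0,
\end{equation}
where $A_t$ and $\beta_t$ are arbitrary functions of $y_1,\dots,y_t$. This covers linear regressor filters and least squares with any regressor-dependent weights or forgetting factors.

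Let $\mathcal R_t$ be the space of $a\in\R^t$ for which $\sum_sa_sb_s$ is a linear function of $\xi_t$. Then $\dim\mathcal R_t\le N$, and (\ref{mem}) gives
\begin{equation}\label{trunc}
a\in\mathcal R_t,\ s\le t\quad\Longrightarrow\quad(a_1,\dots,a_s)\in\mathcal R_s .
\end{equation}
The part of $K_t$ that the memory retains is
\[
\hat K_t=\Big\{\sum_sa_sy_s:\ a\in\mathcal R_t,\ \|a\|_1\le1\Big\}.
\]
A stack is the linear memory that holds $(b_s)_{s\in H_t}$. In that case $\hat K_t=\aco H_t$.

\begin{defn}\label{def}
A memory has \emph{loss at most $L$} if
\[
r(\hat K_t)\ge r(K_t)/L
\]
for every stream and every $t$. For the loss over a horizon $T$, this is required only for $t\le T$. A \emph{randomized} memory may also depend on a random seed. It must satisfy the inequality with probability at least $1/2$ for each fixed stream and each fixed $t$.
\end{defn}

The next lemma relates the loss to noise sensitivity and to the eigenvalue used in \cite{source}. Write
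\[
\omega(H)=\lambda_{\min}\Big(\sum_{s\in H}y_sy_s^T\Big),
\]
and let $\omega_t^*$ be its maximum over all $H\subset\{1,\dots,t\}$ with $|H|\le N$.

\begin{lem}\label{meaning}
(a) Fix the regressors. Let $\gamma_t$ be the infimum of the gains $\gamma$ for which some function $\hat\theta(\xi_t)$ satisfies $|\hat\theta-\theta|\le\gamma\|\nu\|_\infty$ for all $\theta$ and $\nu$. Then
\[
1/r(\hat K_t)\le\gamma_t\le2/r(\hat K_t).
\]
(b) If $N\ge d$ and $|H|\le N$, then
\begin{gather*}
r(\aco H)^2\le\omega(H)\le N\,r(\aco H)^2,\\
r(K_t)^2/d\le\omega_t^*\le N\,r(K_t)^2 .
\end{gather*}
\end{lem}

\begin{IEEEproof}
(a) Let $Y$ have rows $y_s^T$. The state $\xi_t$ vanishes exactly when $b\perp\mathcal R_t$. By the Hahn--Banach theorem,
\[
h_{\hat K_t}(u)=\min\{\|\nu\|_\infty:\ Yu+\nu\perp\mathcal R_t\}.
\]
For a unit vector $u$ and a minimizing $\nu$, the two pairs $\pm(u,\nu)$ both give $\xi_t=0$. The estimation error is at least one for one of them, which proves the lower bound. For the upper bound, choose a pair $(\hat\theta,\hat\nu)$ that reproduces $\xi_t$ with least $\|\hat\nu\|_\infty$. Then $h_{\hat K_t}(\hat\theta-\theta)\le\|\hat\nu-\nu\|_\infty\le2\|\nu\|_\infty$.

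(b) Three of the inequalities compare a sum of at most $N$ squares with its largest term. For the lower bound on $\omega_t^*$, assume $r(K_t)>0$ and let $H$ index $d$ regressors of largest absolute determinant. By Cramer's rule, every regressor has coefficients in $[-1,1]$ in this basis. Hence $h_{K_t}(u)^2\le d\sum_{s\in H}\ip u{y_s}^2$.
\end{IEEEproof}

\begin{remark}\label{scope}
For the full record, $\hat K_t=K_t$. So the loss is, within a factor of two, the increase in noise gain caused by finite memory. The lower bound on the gain also applies to a nonlinear recursive estimator whose update and readout maps are differentiable along the trajectory $b\equiv0$. Indeed, its linearization has the form (\ref{mem}) and inherits the gain inequality. Stack rules that look at the outputs are covered by running them with $b\equiv0$. Other nonsmooth estimators are not covered.
\end{remark}

\section{Excitation lost by every linear memory}
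A memory cannot give substantial weight to each of many samples. If the samples are nearly orthogonal, it therefore loses a constant factor in some direction. We show that such losses can be multiplied, at a cost of $O(\log N)$ coordinates per factor. Two lemmas prepare for Theorem \ref{lower}.

\begin{lem}\label{share}
Let $X$ be the disjoint union of finite sets $X_1,\dots,X_M$. Let $\mathcal R\subset\R^X$ be a subspace of dimension at most $N$, and let $\mu>0$. Call $i$ \emph{light} if $\|a_{X_i}\|_1\le\mu\|a\|_1$ for all $a\in\mathcal R$. Then fewer than $N/\mu$ indices are not light.
\end{lem}

\begin{IEEEproof}
Take an Auerbach basis $(a^l)$ of $(\mathcal R,\|\cdot\|_1)$. Thus $\|a^l\|_1=1$, and each $a\in\mathcal R$ has coefficients of modulus at most $\|a\|_1$. It follows that $\|a_{X_i}\|_1\le s_i\|a\|_1$, where $s_i=\sum_l\|a^l_{X_i}\|_1$. Since $\sum_is_i\le N$, fewer than $N/\mu$ of the $s_i$ exceed $\mu$.
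\end{IEEEproof}

\begin{lem}\label{tree}
Let $0<\mu\le1/6$. Let $J,k,M_1,\dots,M_J$ be positive integers with $1+Jk\le d$ and $k\ge4\mu^{-2}\log M_j$ for all $j$. Put $T_0=\prod_jM_j+d-1$. There is a random stream of length $T_0$, with finitely many realizations, for which the following holds. For any deterministic linear memory with $N$ states, the event
\begin{equation}\label{event}
r(K_{T_0})\ge1/3,\qquad r(\hat K_{T_0})\le(3\mu)^J
\end{equation}
fails with probability at most
\begin{equation}\label{fail}
\sum_{j=1}^J\frac{N}{\mu M_j}\prod_{l>j}M_l .
\end{equation}
Moreover, if $M_j\ge N/\mu$ for all $j$, then (\ref{event}) holds for at least one realization.
\end{lem}

\begin{IEEEproof}
\emph{Construction.} For each level $j$, fix unit vectors $v_1,\dots,v_{M_j}\in\R^k$ with $|\ip{v_i}{v_l}|\le\mu$ for $i\ne l$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $M_j(M_j-1)e^{-k\mu^2/2}<1$.

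Consider an ordered tree whose root has level $J$, in which a node of level $j\ge1$ has $M_j$ children. The leaves, in order, are the times $1,\dots,\prod_jM_j$. We identify a node with its interval of leaves. Every node of level $j\ge1$ receives an independent uniform label in $\{1,\dots,M_j\}$.

To a node $X$ of level $j$ we attach vectors $y^X_t$, $t\in X$, and $\theta^X$ in $\R^{1+jk}$. At a leaf, both equal $1$. Suppose that $X$ has children $X_1,\dots,X_{M_j}$ and label $\ell$. Write $y^i_t$ and $\theta^i$ for the vectors of $X_i$. Let $\bar y_{j-1}\ge1$ bound the norms of all level $j-1$ regressors under all labelings, and put
\[
\zeta_j=\mu(3\mu)^{j-1},\qquad \Lambda=1+2\bar y_{j-1}/\zeta_j .
\]
For $t\in X_i$, define
\begin{align}
y^X_t&=\Lambda^i\Big(y^i_t,\ -\sum_{l<i}\Lambda^{-l}\ip{\theta^l}{y^i_t}\,v_l\Big),\label{defy}\\
\theta^X&=\Big(\sum_{l=1}^{M_j}\Lambda^{-l}\ip{v_\ell}{v_l}\,\theta^l,\ v_\ell\Big).\label{defth}
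\end{align}
Since $\Lambda\ge3$, induction gives $1\le|\theta^X|\le\sqrt2$. In the inner product of (\ref{defy}) and (\ref{defth}), the terms with $l<i$ cancel. The terms with $l>i$ total at most $\sqrt2\,\bar y_{j-1}/(\Lambda-1)$ in modulus. Therefore
\begin{equation}\label{key}
\big|\ip{\theta^X}{y^X_t}-\ip{v_\ell}{v_i}\ip{\theta^i}{y^i_t}\big|\le\zeta_j,\qquad t\in X_i .
\end{equation}

Let $y_t$ and $\theta$ be the vectors of the root, padded with zeros to lie in $\R^d$. The stream consists of these $y_t$, followed by an orthonormal basis of $\theta^\perp$ multiplied by $10\sqrt d\,\bar y_J$.

\emph{Excitation of the record.} Follow the labels from the root down to a leaf $t^*$. By (\ref{key}),
\[
\ip\theta{y_{t^*}}\ge1-\sum_j\zeta_j\ge2/3 .
\]
Write a unit vector as $u=\alpha\theta/|\theta|+u'$ with $u'\perp\theta$. If $|u'|\ge1/(10\bar y_J)$, one of the last $d-1$ samples gives $h_{K_{T_0}}(u)\ge1$. Otherwise $|\alpha|\ge0.99$, and
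\[
|\ip u{y_{t^*}}|\ge0.99\cdot\frac{2}{3\sqrt2}-0.1>\frac13 .
\]
So $r(K_{T_0})\ge1/3$ for every labeling.

\emph{Excitation of the memory.} For a node $X$ with last time $t$, let $\mathcal R_X$ be the restriction of $\mathcal R_t$ to the coordinates in $X$. By (\ref{trunc}), $a\in\mathcal R_X$ implies $a_{X_i}\in\mathcal R_{X_i}$. Call $X$ \emph{good} if its label is light for $\mathcal R_X$ and the partition of $X$ into its children.

Suppose that all internal nodes are good. We claim that each node $X$ of level $j$ satisfies
\begin{equation}\label{ind}
\Big|\sum_{t\in X}a_t\ip{\theta^X}{y^X_t}\Big|\le(3\mu)^j\|a\|_1,\qquad a\in\mathcal R_X .
\end{equation}
This is clear at a leaf. At level $j$, (\ref{key}) and the induction hypothesis bound the left side by
\[
(3\mu)^{j-1}\big(\|a_{X_\ell}\|_1+\mu\|a\|_1\big)+\zeta_j\|a\|_1 ,
\]
which is at most $(3\mu)^j\|a\|_1$ because $\ell$ is light. The last $d-1$ samples are orthogonal to $\theta$. Hence (\ref{trunc}) and (\ref{ind}) at the root give $h_{\hat K_{T_0}}(\theta)\le(3\mu)^J$. Since $|\theta|\ge1$, (\ref{event}) follows.

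\emph{Choice of the labels.} By (\ref{defy}), $y_t$ depends only on the labels of nodes that end strictly before $t$. So $\mathcal R_X$ is determined by the labels of nodes that end strictly before $X$ ends. Given those labels, Lemma \ref{share} shows that fewer than $N/\mu$ labels of $X$ fail to be light. If all $M_j\ge N/\mu$, light labels can thus be chosen for all nodes, in order of their last times. For random labels, a union bound over the $\prod_{l>j}M_l$ nodes of each level $j$ gives (\ref{fail}).
\end{IEEEproof}

\begin{theorem}\label{lower}
Let $d\ge d_0$ and $N\ge d$. Consider any linear memory with $N$ states, and in particular any stack of size $N$.

(a) If it is deterministic and $N\le2^{cd}$, its loss satisfies $\log L\ge cd/\log N$.

(b) If it is deterministic and $N^3\le T\le2^{\sqrt d}$, its loss over the horizon $T$ satisfies $\log L\ge c\log d\,\log T/\log N$.

(c) If it is randomized and $N\le2^{\sqrt d}$, its loss satisfies $\log L\ge c\log^2d$.
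\end{theorem}

\begin{IEEEproof}
In each case we apply Lemma \ref{tree} with $k=\lceil4\mu^{-2}\log M_1\rceil$ and obtain $L\ge\frac13(3\mu)^{-J}$.

(a) Take $\mu=1/6$, $M_j=6N$ and $J=\lfloor(d-1)/k\rfloor$. Then $k=\lceil144\log(6N)\rceil$ and $L\ge2^J/3$. This gives the claim when $c$ is small enough.

(b) Take $\mu=d^{-1/5}$, $M_j=N^2$ and $J=\lfloor\log T/(3\log N)\rfloor\ge1$. Then $M_j\ge N/\mu$, $Jk=O(d^{9/10})$ and $T_0\le N^{3J}\le T$.

(c) Take
\begin{gather*}
\mu=d^{-1/10},\qquad J=\lfloor\tfrac14\log_2d\rfloor,\\
Q=\lceil4JN/\mu\rceil,\qquad M_j=Q^{2^{J-j}} .
\end{gather*}
Then $\log M_1=O(d^{3/4})$, so $Jk=O(d^{19/20}\log d)$. Also $\prod_{l>j}M_l=M_j/Q$, so (\ref{fail}) is at most $1/4$ for every value of the seed. By averaging, there is a fixed stream for which (\ref{event}) holds with probability at least $3/4$ over the seed.
\end{IEEEproof}

\begin{remark}
The labels in (a) are chosen causally from the spaces $\mathcal R_t$. So bound (a) also holds for a randomized stack if later regressors may depend on its current contents.
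\end{remark}

\section{Deterministic data selection with a guarantee for all time}
We now construct stacks with $K_t\subset L\aco H_t$. This inclusion implies loss at most $L$ and is invariant under linear changes of coordinates. The difficulty is that a sample may be replaced by a nearby one, which is replaced in turn, and so on. We bound the length of these chains by a volume argument.

\begin{lem}\label{volume}
Let $B\subset B'$ be symmetric convex bodies in an $m$-dimensional space, and let $x\in B'$. Then
\[
\vol B'\ge\frac{\|x\|_B}{m}\vol B .
\]
\end{lem}

\begin{IEEEproof}
Assume $x\ne0$, and let $P$ be the projection of $B$ onto $x^\perp$. The longest chord of $B$ parallel to $x$ is the central one, so $\vol B\le2|x|\vol P/\|x\|_B$. The chord length of $B'$ is a nonnegative concave function on $P$, and it is at least $2|x|$ at the origin. Comparison with a cone gives $\vol B'\ge2|x|\vol P/m$.
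\end{IEEEproof}

For a stream in $\R^k$, set
\[
R=8k^2,\qquad\delta=\frac1{2R},\qquad\delta'=\frac{\delta}{4k}.
\]
The \emph{merging rule} keeps a list $Z$ of points, each with an integer rank. Distances are measured in the gauge of the current set $\aco Z$. A new point enters with rank zero. The following steps are then repeated until neither is available.
\begin{itemize}
\item[(A)] If $z$ is within distance $\delta$ of a point $z'$ of higher rank, discard $z$.
\item[(B)] If (A) is unavailable and two points $z,z'$ of equal rank are within distance $\delta'$, discard $z$ and raise the rank of $z'$ by one.
\end{itemize}
Either step is called a \emph{hop} from $z$ to $z'$. The ranks are borrowed from union by rank in disjoint-set structures.

\begin{lem}\label{merge}
Under the merging rule, every past point is joined to a stored point by at most $R$ hops, and $K_t\subset2\aco Z$. After each arrival has been processed, $|Z|\le(2k)^{11k}$.
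\end{lem}

\begin{IEEEproof}
Ranks increase strictly along a chain of hops, and each hop has $z-z'\in\delta K_t$. So, as long as no rank exceeds $R$, chains have at most $R$ hops and $K_t\subset\aco Z+\frac12K_t$. Until then,
\begin{equation}\label{sand}
\aco Z\subset K_t\subset2\aco Z .
\end{equation}
We show that rank $R+1$ never appears. For $s\le t$, define
\[
B_{s,t}=K_t\cap\frac2{\delta'}K_s,\qquad\Phi(s,t)=\frac{\vol B_{s,t}}{\vol K_s}.
\]
Volumes are taken in the span of $K_s$, and $\Phi=1$ if $K_s=\{0\}$. The function $\Phi$ is nondecreasing in $t$, and
\begin{equation}\label{phi}
1\le\Phi(s,t)\le(2/\delta')^k=(128k^3)^k<2^R .
\end{equation}
We claim that when a point $z$ receives rank $j\ge1$ at time $t$, there is a time $s\le t$ with $z\in K_s$ and $\Phi(s,t)\ge2^{j-1}$. Call $s$ the \emph{stamp} of $z$. For $j=1$, take $s=t$.

Suppose that (B) is applied at time $t$ to points $z,z'$ of rank $j\ge1$, and that no rank has yet exceeded $R$. Put $v=z-z'$. Let $\tau$ be the time at which the second of the two points received rank $j$. Just before that step, their ranks were $j-1$ and $j$, and (A) was unavailable. Their distance therefore exceeded $\delta$, and (\ref{sand}) gives $\|v\|_{K_\tau}>\delta/2$.

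Let $s$ be the larger of the two stamps. Then $s\le\tau$, both points lie in $K_s$, and $\Phi(s,\tau)\ge2^{j-1}$. Since $v\in2K_s$ and $v\in\delta'K_t$, the vector $v/\delta'$ belongs to $B_{s,t}$. Its gauge with respect to $B_{s,\tau}$ exceeds $\delta/(2\delta')=2k$. Lemma \ref{volume} gives
\[
\Phi(s,t)\ge2\Phi(s,\tau)\ge2^j ,
\]
so $s$ is a stamp for the promoted point. This proves the claim. By (\ref{phi}), no point receives rank $R+1$.

When processing stops, points of equal rank are more than $\delta'$ apart in the unit ball of a space of dimension at most $k$. The usual packing bound gives
\[
|Z|\le(R+1)(1+2/\delta')^k\le9k^2(129k^3)^k\le(2k)^{11k}.
\]
\end{IEEEproof}

To reduce the storage, we apply this rule to one block of coordinates at a time and pass the residuals on. The arrangement is a block version of elimination with pairwise pivoting \cite{sorensen}.

\begin{theorem}\label{upper}
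For $1\le k\le d$, there is a deterministic stack of size $d^2(2k)^{11k}$ such that, for every stream and every $t$,
\begin{equation}\label{blk}
K_t\subset(48k^2)^{\lceil d/k\rceil}\aco H_t .
\end{equation}
In particular, for $d\ge d_0$ and $d^3\le N\le2^d$, there is a deterministic stack of size $N$ with
\[
\log L\le Cd\,(\log\log N)^2/\log N .
\]
\end{theorem}

\begin{IEEEproof}
Divide the coordinates into $G=\lceil d/k\rceil$ blocks of size at most $k$. We use $G$ stages. Stage $i$ receives vectors of $\R^d$ whose first $i-1$ blocks vanish, and stage $1$ receives the stream. Stage $i$ applies the merging rule to the $i$-th blocks of its inputs, but its list $Z^i$ holds the whole vectors.

At a hop from $z$ to $z'$, there is a vector $v\in\delta\aco Z^i$ with the same $i$-th block as $z-z'$. Here $Z^i$ is the list just before the hop. The residual
\[
e=(z-z'-v)/3
\]
lies in $\aco Z^i$, and its first $i$ blocks vanish. It is sent to stage $i+1$.

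Let $K^i$ be the absolutely convex hull of all inputs to stage $i$ so far, with $K^{G+1}=\{0\}$. By Lemma \ref{merge}, every input equals a stored vector plus at most $R$ differences $3e+v$, where $e\in K^{i+1}$ and $v\in\delta K^i$. Thus
\[
K^i\subset\aco Z^i+3RK^{i+1}+\tfrac12K^i ,
\]
and hence $K^i\subset2\aco Z^i+6RK^{i+1}$. Since $2\sum_{i=0}^{G-1}(6R)^i\le(6R)^G$, iteration gives
\begin{equation}\label{virt}
K_t\subset(6R)^G\aco(Z^1\cup\dots\cup Z^G).
\end{equation}

It remains to replace the stored vectors by actual samples. With each vector, keep a set of at most $d$ samples whose absolutely convex hull contains it. A new regressor uses itself. A residual lies in the hull of the samples attached to $Z^i$, so Carath\'eodory's theorem selects at most $d$ of those. Let $H_t$ be the union of the attached sets after all stages have processed the $t$-th arrival. Then (\ref{stack}) holds with $|H_t|\le dG(2k)^{11k}$, and (\ref{virt}) implies (\ref{blk}).

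For the last assertion, take the largest $k$ with $(2k)^{11k}\le N^{1/3}$. Then $1\le k\le d$, the stack has size at most $N$, and $k$ is of order $\log N/\log\log N$.
\end{IEEEproof}

This rule needs only the stack, the lists $Z^i$ with their ranks, and the attached sets. Its tests are linear programs. The next theorem gives simpler rules for small stacks and short horizons. Part (c) uses tensor powers in the manner of Barvinok \cite{barvinok}.

\begin{theorem}\label{small}
Let $d\ge2$. Each of the following deterministic stacks satisfies $K_t\subset L\aco H_t$ on every stream.

(a) Let $N=d$. When a sample arrives at a full stack, list the $d+1$ regressors from oldest to newest as $z_1,\dots,z_{d+1}$. Take a nontrivial relation $\sum_i\gamma_iz_i=0$, and discard an index $j$ that maximizes $3^{(j-1)^2}|\gamma_j|$. Then $L=3^{d(d+1)}$ is valid for all $t$.

(b) For $N=2d$, there is a rule with $L=(2d+1)^{4d}$ for all $t$.

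(c) For $N\ge d^2$, there is a rule with $L=T^{2\log d/\log N}$ for all $t\le T$.
\end{theorem}

\begin{IEEEproof}
For (a) and (b), we choose weights $\alpha_1\ge\dots\ge\alpha_{N+1}=1$ and maintain $K_t\subset\aco\{\alpha_iz_i\}$, with the stored samples ordered by age. This holds while the stack fills, and it is preserved when a sample is appended. Discarding $z_j$ moves each younger sample to a larger weight. So the inclusion survives provided that
\begin{equation}\label{drop}
\alpha_jz_j\in\aco\big(\{\alpha_iz_i\}_{i<j}\cup\{\alpha_{i-1}z_i\}_{i>j}\big).
\end{equation}
We may then take $L=\alpha_1$.

(a) Let $\alpha_i=3^{d(d+1)-i(i-1)}$, and solve the relation for $\alpha_jz_j$. By the choice of $j$, the coefficient of $\alpha_iz_i$ has modulus
\[
\frac{\alpha_j|\gamma_i|}{\alpha_i|\gamma_j|}\le3^{i-j}.
\]
These bounds sum to at most $1/2$ over $i<j$. For $i>j$, we have $\alpha_{i-1}/\alpha_i=9^{i-1}$, so the coefficient of $\alpha_{i-1}z_i$ has modulus at most $3^{-(i-1)}$. These bounds also sum to at most $1/2$, which proves (\ref{drop}).

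(b) Let $n=2d+1$ and $\alpha_i=n^{2(n-i)}$. The rule discards any $j$ that satisfies (\ref{drop}). Suppose there is none. Separation then gives vectors $u_j$ such that the matrix with $(j,i)$ entry $\ip{u_j}{\alpha_iz_i}$ has unit diagonal. Its entries have modulus at most $1$ below the diagonal and at most $n^{-2}$ above it. This matrix has rank at most $d$. Its lower triangular part $U$ differs from it by at most $1/n$ in operator norm, and $\|U\|\le n$. So $U$ has at least $d+1$ singular values not exceeding $1/n$. This gives $1=\det U\le n^dn^{-(d+1)}$, a contradiction.

(c) Let $q\ge1$ be the largest integer with $d^{2q}\le N$. Symmetric tensors of order $2q$ form a space of dimension less than $d^{2q}$. Applying Carath\'eodory's theorem after each arrival, we keep at most $N$ samples whose tensor powers have $t^{-1}\sum_{s\le t}y_s^{\otimes2q}$ in their convex hull. Then
\[
h_{K_t}(u)^{2q}\le\sum_{s\le t}\ip u{y_s}^{2q}\le t\,h_{\aco H_t}(u)^{2q}.
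\]
The claim follows from $2q\ge\log N/(2\log d)$.
\end{IEEEproof}

\begin{remark}\label{range}
Streams of moderate dynamic range are much easier, as the leverage test of \cite{wy} shows. Suppose $|y_t|\le\kappa r_0$, where $r_0>0$ is known and $\kappa\ge2$. Let $\Gamma$ be $r_0^2I$ plus the sum of $yy^T$ over the accepted samples, and accept $y_t$ when $y_t^T\Gamma^{-1}y_t>1$. Each acceptance at least doubles $\det\Gamma$, so only $n=O(d\log\kappa)$ samples are accepted. Pass them to rule (c) with $q=1$. Then
\[
h_{K_t}(u)^2\le u^T\Gamma u\le r_0^2+n\,h_{\aco H_t}(u)^2
\]
for unit vectors $u$. Thus $d^2$ slots lose only $O(\sqrt{d\log\kappa})$ once $r(K_t)\ge2r_0$. The very large range in (\ref{defy}) is therefore necessary for Theorem \ref{lower}.
\end{remark}

\section{Randomized data selection}
This section shows that Theorem \ref{lower}(c) is sharp. The main step replaces any stack by one of roughly square-root size, at a cost of a factor $2d$. It rests on the principle that a random subset leaves few points uncovered, as in Clarkson's algorithm \cite{clarkson}. Giving priority to older samples makes the failure probability independent of time.

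\begin{lem}\label{thin}
Let $d\ge d_0$, $d^2\le W\le(2d)^{11d}$ and $2^{-d/4}\le\eta\le1$. For every deterministic stack $(V_t)$ of size $W$, there is a randomized stack $(H_t)$ of size $4d^2\sqrt W$ with the following property. For each stream and each time $T$,
\begin{equation}\label{thininc}
\aco V_T\subset2d\aco H_T+\eta K_T
\end{equation}
holds with probability at least $1-e^{-d^2/9}$.
\end{lem}

\begin{IEEEproof}
\emph{The rule.} Mark each arriving index independently with probability $p=d/\sqrt W$. An index $i\in V_t$ is \emph{covered} at time $t$ if
\[
y_i\in2d\aco\{l\in V_t:\ l<i,\ l\text{ marked}\}+\eta K_t .
\]
Otherwise it is \emph{exposed}. It is \emph{active} if it is marked or exposed. Give each $i\in V_t$ a set $C_t(i)$ of at most $d$ indices such that
\begin{equation}\label{cert}
y_i\in2d\aco C_t(i)+\eta K_t ,
\end{equation}
according to the following three cases.
\begin{itemize}
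\item If $i$ is marked, take $C_t(i)=\{i\}$.
\item If $i$ is unmarked and covered, choose $C_t(i)$ among its marked predecessors in $V_t$.
\item If $i$ is unmarked and exposed, take $C_t(i)=\{i\}$ when $t=i$, and $C_t(i)=C_{t-1}(i)$ when $t>i$.
\end{itemize}
Property (\ref{cert}) persists in the last case because $K_t$ grows.

Let $m=\lfloor4d\sqrt W\rfloor$. Define $H_t$ as the set of elements of $H_{t-1}\cup\{t\}$ that lie in $C_t(i)$ for one of the $m$ oldest active indices $i\in V_t$. This is a stack of size $dm$.

\emph{Safe indices.} Call $i$ \emph{safe} if, at every time $t\ge i$, at most $m$ active elements of $V_t$ have index at most $i$. A safe marked index stays in $H_t$ for as long as it stays in $V_t$.

Suppose that $i\in V_T$ and that every element of $V_i$ is safe. We show that $C_t(i)\subset H_t$ for $i\le t\le T$. In the first two cases above, $C_t(i)$ consists of marked elements of $V_t\cap[1,i]\subset V_i$, and these are in $H_t$. In the third case, $C_t(i)\subset H_{t-1}\cup\{t\}$ by induction, and this set is retained because $i$ is active and safe.

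By (\ref{cert}), it follows that (\ref{thininc}) holds whenever all elements of $\bigcup_{i\in V_T}V_i$ are safe. This is a nonrandom set of at most $W^2$ indices.

\emph{Probability of safety.} Fix $i$. As $t\ge i$ varies, the set $X=V_t\cap[1,i]$ only shrinks, so it takes at most $W+1$ values. Fix one of them. Go through $X$ in increasing order, and maintain
\[
B=\aco\{\text{marked elements seen so far}\}+\frac\eta{2d}K_i .
\]
Call $l$ \emph{outlying} if $y_l\notin2dB$ just before $l$ is examined. Since $K_i\subset K_t$, every exposed element of $X$ is outlying.

By Lemma \ref{volume}, each marked outlying element at least doubles the volume of $B$ in the span of $K_i$. The set $B$ lies between $\frac\eta{2d}K_i$ and $2K_i$. So there are at most
\[
d\log_2(4d/\eta)\le d^2/2
\]
marked outlying elements.

Whether $l$ is outlying is decided before its mark is revealed. The marks of successive outlying elements are therefore independent trials with success probability $p$. By the Chernoff bound, there are more than $d\sqrt W=d^2/p$ outlying elements with probability at most $e^{-d^2/8}$. Likewise, $X$ has more than $2d\sqrt W$ marked elements with probability at most $e^{-d\sqrt W/3}\le e^{-d^2/3}$. Outside these two events, at most $3d\sqrt W\le m$ elements of $X$ are active.

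The total failure probability is thus at most $2W^2(W+1)e^{-d^2/8}$. Since $\log W=O(d\log d)$, this is at most $e^{-d^2/9}$ for large $d$.
\end{IEEEproof}

\begin{theorem}\label{rand}
Let $d\ge d_0$ and $n=\lceil2\log_2d\rceil$. There is a randomized stack of size $32d^4$, whose choices may depend on all past regressors, such that for each fixed stream and each fixed $t$,
\[
K_t\subset4(2d)^n\aco H_t
\]
holds with probability at least $1-e^{-d}$.
\end{theorem}

\begin{IEEEproof}
Lemma \ref{merge} with $k=d$ gives a stack $V^0$ of size $W_0=(2d)^{11d}$ with $K_t\subset2\aco V^0_t$. Put $\eta=(2d)^{-n}/4$, which exceeds $2^{-d/4}$ for large $d$. Apply Lemma \ref{thin} $n$ times, each time with fresh marks and conditionally on the earlier ones. This gives stacks $V^1,\dots,V^n$ of sizes $W_{j+1}=4d^2\sqrt{W_j}$, that is,
\[
W_j=16d^4\big(W_0/(16d^4)\big)^{2^{-j}} .
\]
All these sizes lie in the range allowed by the lemma. Also $W_n\le32d^4$, because $2^n\ge d^2\ge\log_2W_0$. With probability at least $1-ne^{-d^2/9}\ge1-e^{-d}$,
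\begin{align*}
K_t&\subset2(2d)^n\aco V^n_t+2\eta\sum_{j=0}^{n-1}(2d)^jK_t\\
&\subset2(2d)^n\aco V^n_t+\tfrac12K_t .
\end{align*}
Take $H_t=V^n_t$.
\end{IEEEproof}

\begin{remark}
The sets $V^0,\dots,V^{n-1}$ are computed from the regressors and the seed, so only the outputs indexed by $V^n$ are stored. The computation is not polynomial. Theorem \ref{rand} identifies the optimal loss in the model of Section II and is not offered as a practical rule.
\end{remark}

\section{Consequences and an example}
The preceding bounds combine as follows.

\begin{cor}\label{main}
Let $d\ge d_0$. The optimal loss in Definition \ref{def} satisfies the following bounds, both among stacks of size $N$ and among linear memories with $N$ states.

(a) In the deterministic case with $d^3\le N\le2^{cd}$,
\[
\frac{cd}{\log N}\le\log L\le\frac{Cd\,(\log\log N)^2}{\log N}.
\]

(b) In the deterministic case over a horizon $T$, with $N\ge d^2$ and $N^3\le T\le2^{\sqrt d}$, one has $L=T^{\Theta(\log d/\log N)}$.

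(c) In the randomized case with $d^5\le N\le2^{\sqrt d}$, one has $L=d^{\Theta(\log d)}$.
\end{cor}

\begin{IEEEproof}
Theorem \ref{lower} gives the lower bounds for linear memories. Theorems \ref{upper}, \ref{small}(c) and \ref{rand} give the upper bounds for stacks.
\end{IEEEproof}

Consider now the observer for (\ref{plant}). Its stored information matrix is $\big(\sum_{s\in H_t}y_sy_s^T\big)\otimes D^TD$. By Lemma \ref{meaning}(b), a deterministic stack with loss $L$ satisfies
\[
\omega(H_{t'})\ge\frac{\omega_t^*}{NL^2}\qquad\text{for all }t'\ge t .
\]
So the rules of Theorems \ref{upper} and \ref{small}(a),(b) meet the rank assumption of \cite{source} as soon as any selection could, and they keep meeting it. Conversely, the same lemma gives
\[
\frac{\omega_t^*}{\omega(H_t)}\ge\frac1{Nd}\Big(\frac{r(K_t)}{r(\aco H_t)}\Big)^2
\]
whenever $r(K_t)>0$. Hence, for polynomial $N$, every deterministic rule falls short of the best eigenvalue by a factor $\exp(\Omega(d/\log d))$ on some general stream.

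\emph{Example:} Consider the rule that fills the stack and then swaps a sample only if $\omega$ strictly increases. Let $d=3$, fix $N\ge3$, and take an integer $P\ge N$. Let $p_0=N^{-1/2},p_1,p_2$ be a basis of the span of
\[
1,\qquad\cos(2\pi t/P),\qquad\sin(2\pi t/P)
\]
that is orthonormal on $t=1,\dots,N$. The stream
\[
y_t=\big(Pp_0,\ p_1(t),\ p_2(t)\big)
\]
is a sampled trajectory of an exosystem with eigenvalues $0$ and $\pm2\pi i/P$.

The first $N$ samples have information matrix $\operatorname{diag}(P^2,1,1)$. Every new sample is orthogonal to some unit vector in the last two coordinates, so no swap raises $\omega$ above one. The stack never changes, and $r(\aco H_t)\le1$.

To estimate the excitation of the record, take a unit vector $u=(u_0,u_1,u_2)$ and put $h=h_{K_P}(u)$. The sequence $\ip u{y_t}$ is a constant plus a sinusoid. Averaging its square over a period shows that the amplitude of the sinusoid is at most $\sqrt2h$. The sequence thus varies by at most $2\sqrt2\pi hN/P$ on the first $N$ samples. Orthonormality gives
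\[
(u_1^2+u_2^2)^{1/2}\le\frac{2\sqrt2\pi hN^{3/2}}P,\qquad|u_0|\le\frac{h\sqrt N}P .
\]
It follows that $r(K_P)\ge P/(10N^{3/2})$. The loss of the swap rule therefore tends to infinity with $P$. On the same streams, the three-slot rule of Theorem \ref{small}(a) has loss bounded independently of $P$.

\section{Conclusion}
For unrestricted regressor streams in high dimension, a polynomial amount of linear memory cannot retain a polynomial fraction of the available excitation. In the ranges of Corollary \ref{main}, the logarithm of the optimal loss has been determined within a constant factor for randomized rules and for short horizons. For deterministic rules over all time, it has been determined within a factor $O((\log\log N)^2)$. Stacks of raw samples attain all these upper bounds. Three questions remain open: closing that last factor, attaining the randomized bound without access to past regressors, and finding the corresponding limits for nonsmooth estimators.

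\begin{thebibliography}{99}
\bibitem{source} Z.~Li, A.~Vahidi-Moghaddam, H.~Modares, and J.~Sun, ``Adaptive finite-time disturbance rejection for nonlinear systems using an experience-replay based disturbance observer,'' arXiv:2007.14565, 2020.

\bibitem{hehuang} C.~He and J.~Huang, ``A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances,'' arXiv:2601.09471, 2026.

\bibitem{liweiss} B.~Li and G.~Weiss, ``Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise,'' arXiv:2611.12768, 2026.

\bibitem{cl} G.~Chowdhary and E.~Johnson, ``Concurrent learning for convergence in adaptive control without persistency of excitation,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.

\bibitem{modares} H.~Modares, F.~L. Lewis, and M.-B. Naghibi-Sistani, ``Adaptive optimal control of unknown constrained-input systems using policy iteration and neural networks,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~24, 2013.

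\bibitem{icl} A.~Parikh, R.~Kamalapurkar, and W.~E. Dixon, ``Integral concurrent learning: Adaptive control with parameter convergence using finite excitation,'' \emph{Int. J. Adapt. Control Signal Process.}, vol.~33, 2019.

\bibitem{svm} G.~Chowdhary and E.~Johnson, ``A singular value maximizing data recording algorithm for concurrent learning,'' in \emph{Proc. American Control Conf.}, 2011.

\bibitem{madan} V.~Madan, M.~Singh, U.~Tantipongpipat, and W.~Xie, ``Combinatorial algorithms for optimal design,'' in \emph{Proc. Conf. Learning Theory}, 2019.

\bibitem{fogel} E.~Fogel and Y.~F. Huang, ``On the value of information in system identification: Bounded noise case,'' \emph{Automatica}, vol.~18, 1982.

\bibitem{ahv} P.~K. Agarwal, S.~Har-Peled, and K.~R. Varadarajan, ``Approximating extent measures of points,'' \emph{J. ACM}, vol.~51, 2004.

\bibitem{chan} T.~M. Chan, ``Faster core-set constructions and data-stream algorithms in fixed dimensions,'' \emph{Comput. Geom.}, vol.~35, 2006.

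\bibitem{wy} D.~P. Woodruff and T.~Yasuda, ``High-dimensional geometric streaming in polynomial space,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2022.

\bibitem{mmo} Y.~Makarychev, N.~S. Manoj, and M.~Ovsiankin, ``Streaming algorithms for ellipsoidal approximation of convex polytopes,'' in \emph{Proc. Conf. Learning Theory}, 2022.

\bibitem{book} G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao, and G.~Z\"ocklein, ``An online sparsification algorithm from the book,'' arXiv:2607.23098, 2026.

\bibitem{sun} B.~Sun, ``Selecting $2\times2$ submatrices with optimally bounded inverses,'' arXiv:2611.34506, 2026.

\bibitem{as} P.~K. Agarwal and R.~Sharathkumar, ``Streaming algorithms for extent problems in high dimensions,'' \emph{Algorithmica}, vol.~72, 2015.

\bibitem{sorensen} D.~C. Sorensen, ``Analysis of pairwise pivoting in Gaussian elimination,'' \emph{IEEE Trans. Comput.}, vol.~C-34, 1985.

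\bibitem{barvinok} A.~Barvinok, ``Thrifty approximations of convex bodies by polytopes,'' \emph{Int. Math. Res. Not.}, 2014.

\bibitem{clarkson} K.~L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol.~42, 1995.
\end{thebibliography}

\end{document}
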